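# Dimension-Free Lower Bounds for Strongly Convex Minimization with Chordal Hessian Patterns of Bounded Clique Size

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Quasi-Newton methods based on matrix completion are intended for Hessians whose graph is chordal with small cliques. For strongly convex functions with condition number $\kappa$, we ask whether knowing such a pattern reduces the order $\sqrt\kappa$ of evaluations needed per digit, when neither the dimension nor the third derivatives are bounded. For trees of unrestricted degree it does not: the classical lower bound for dense problems holds with the same rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Polynomial dependence on $\kappa$ remains when the degree is bounded too. For each $d\ge1$ and all large $\kappa$, there are chordal patterns with cliques of size at most $5(d+2)$ and at most $9(d+2)$ nonzeros per row on which $\kappa^{d/(2d+1100)}$ evaluations are needed to reduce the error by a factor depending only on $d$. Both results hold for randomized methods that receive derivatives of all orders. The dimension of the examples is at least exponential in the number of evaluations.

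KEYWORDS: Chordal graph, Large-scale, Lower bounds, Oracle complexity, Quasi-Newton methods, Sparsity.

## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is smooth and, for a given $\kappa>1$ and a given graph $G$ on $\{1,\dots,n\}$,

$$I\preceq\nabla^2f(x)\preceq\kappa I,\qquad [\nabla^2f(x)]_{i,j}=0\ \text{ if } i\ne j \text{ are not adjacent in } G \tag{2}$$

for all $x$. The minimizer is denoted by $x^*$. Errors are compared with $\|x^*\|$, the error of the starting point $0$.

Many methods are designed to profit from the knowledge of $G$. Toint (1977) and Fletcher (1995) gave secant updates that preserve the pattern, and Griewank and Toint (1982) update a small matrix for each element of a sum. Yamashita (2008) introduced the MCQN update, which uses a maximum-determinant completion and is cheap when $G$ is chordal with small cliques. Cheng, Dai and Diao (2012) exchanged its two steps to recover the secant condition. On a tridiagonal boundary value problem whose condition number grows like $n^2$, their method NMCQN takes between 13 and 25 iterations as $n$ goes from 10 to 10000. Their analysis is local, and leaves a basic question unanswered. Does a chordal pattern with small cliques allow any method a better global guarantee than is possible for dense problems?

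For dense problems, the accelerated gradient method gains a digit in $O(\sqrt\kappa)$ evaluations, whatever the dimension. In high dimension no first-order method can guarantee a linear rate better than

$$\rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$

(Nemirovski and Yudin, 1983; Nesterov, 2004; see Drori and Taylor, 2022, for the exact rate). Second derivatives do not change the order $\sqrt\kappa$ unless their variation is restricted (see Arjevani and Shamir, 2017).

These lower bounds either restrict the directions a method may use or hide a chain of variables by a rotation, which destroys the pattern. No quadratic example can work for our question. If $G$ is chordal with cliques of size at most $w$, then $w+1$ gradients determine the Hessian of a quadratic by substitution, in the manner of Powell and Toint (1979).

There are positive results under other assumptions or cost measures. Dong *et al.* (2022) minimize a sum of convex functions of few variables with a nearly linear total number of element subgradients, chosen sequentially. Mokhtari and Patitucci (2026) improve on accelerated gradient bounds for sparse Hessians with a bounded Lipschitz constant. They remark that they know of no lower bounds that take Hessian sparsity into account.

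In this paper we prove two lower bounds for known chordal patterns with bounded cliques. They apply to every method that makes $k$ evaluations of $f$ and its derivatives.

- If $G$ may be any tree, so that its cliques have size two, the worst-case relative error is at least $\rho_\kappa^{k+1}$, up to a factor arbitrarily close to one (Theorem 3.1). The trees used have large degrees.
- Let $d\ge1$ and $\gamma=d/(2d+1100)$. For large $\kappa$ and $k\le\kappa^{2\gamma}$, there is a chordal pattern with at most $9(d+2)$ nonzeros per row on which the squared relative error is at least $10^{-7}d^{-2}\exp(-k/\kappa^\gamma)$ (Theorem 4.1). Thus cliques of size 15 already force polynomial dependence on $\kappa$ with bounded rows, and the exponent tends to $1/2$ as $d$ grows.

These statements concern guarantees that do not depend on $n$. Our examples have dimension at least exponential in $k$, and no uniform bound holds for their third derivatives.

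Section 2 reduces both theorems to a problem of reading random tables. Sections 3 and 4 contain the two constructions, and the last section discusses their scope.

## 2. The oracle model and random tables

Let $\mathcal F(G,\kappa)$ be the set of $C^\infty$ functions satisfying (2). A *method with $k$ evaluations* knows $G$ and $\kappa$ and chooses $k$ points adaptively, possibly at random. At each point it receives the value of $f$ and its derivatives of all orders. It then returns a vector $\hat x$. Its arithmetic is unrestricted, and every trial point of a line search counts as an evaluation. Throughout, $\|\cdot\|$ is the two-norm.

Both constructions use a finite rooted tree. Each node $v$ has a finite set of *labels* and a *table* $\omega_v$, which assigns an entry $\omega_v(a)$ to each label $a$. All entries are independent random variables with finitely many values. The tables define a function

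$$f_\omega=f_0+\sum_vF_v,$$

where $f_0$ is fixed and $F_v$ is determined by $\omega_v$. We require the following properties.

**Assumption 2.1**

(i) The function $f_\omega$ is a sum of functions, each depending on the variables of one clique of $G$. Its gradient is Lipschitz continuous, and $mI\preceq\nabla^2f_\omega\preceq\kappa mI$ almost everywhere, for a fixed $m>0$. Its minimizer $x^*_\omega$ is nonzero.

(ii) There is $\sigma>0$ such that, for each node $v$ and point $x$, the restriction of $F_v$ to the ball of radius $\sigma$ about $x$ is determined by a single entry $\omega_v(a)$. The label $a$ depends only on $v$ and $x$.

A *$k$-round reader* is a randomized procedure which, in each of $k$ rounds, selects one label at every node and is told the corresponding entries. It then returns a vector $\hat x$.

**Lemma 2.1** Suppose that Assumption 2.1 holds and that every $k$-round reader satisfies

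$$E\|\hat x-x_\omega^*\|^2\ge c\max_\omega\|x_\omega^*\|^2 .$$

Let $c'<c$. Then for every method with $k$ evaluations there is $f\in\mathcal F(G,\kappa)$ with $x^*\ne0$ and $E\|\hat x-x^*\|^2\ge c'\|x^*\|^2$.

*Proof.* Convolve $f_\omega/m$ with a smooth probability density supported in a ball of radius $\sigma'<\sigma$ about the origin. The result lies in $\mathcal F(G,\kappa)$. By (ii), its derivatives at any point can be computed from one entry of each table. A method applied to it is therefore a $k$-round reader.

The convolution changes the gradient by at most $\kappa\sigma'$, so it moves the minimizer by at most $\kappa\sigma'$. For small $\sigma'$, the triangle inequality gives the required bound on average over $\omega$, and hence for some $\omega$. □

Next we show that a reader cannot quickly follow a trail through the tables. A *walk* is a sequence $(v_j,a_j,e_j)$, $0\le j<J$, in which $(v_0,a_0)$ is fixed and $e_j=\omega_{v_j}(a_j)$. The pair $(v_{j+1},a_{j+1})$ is obtained from $(v_j,a_j,e_j)$ and fresh independent coins, and $v_{j+1}$ is a proper descendant of $v_j$. Write

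$$\mathcal H_i=(v_j,a_j,e_j)_{j<i}.$$

The proof of the next lemma is a form of the round-by-round argument of Nemirovski (1994) and Woodworth and Srebro (2016).

**Lemma 2.2** Suppose that, whenever $j\ge i+s$, the label $a_j$ is uniformly distributed on $R$ values conditionally on $\mathcal H_i$ and $v_j$. Then the output $\hat x$ of any $k$-round reader can be coupled with a vector $\tilde x$ such that

$$P(\hat x\ne\tilde x)\le kJ/R,$$

and $\tilde x$ is a function of $\mathcal H_{ks}$ and of randomness independent of the walk and its coins.

*Proof.* Generate the walk first, drawing each entry when it is needed. Independently, draw a complete set of background tables. Overwriting the background entry at $(v_j,a_j)$ by $e_j$, for every $j$, produces tables with the correct joint distribution with the walk. Let $\hat x$ be the output on these tables.

Run the reader a second time with the same random choices. In round $r$ of this run, answer from the tables in which only the entries with $j<rs$ have been overwritten. If the answers are ever inconsistent, let the reader continue by any fixed rule. The output $\tilde x$ has the required form.

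The labels selected in round $r$ of the second run depend on the walk only through $\mathcal H_{(r-1)s}$. For $j\ge rs$, the label selected at $v_j$ therefore equals $a_j$ with probability at most $1/R$. If this happens for no pair $(r,j)$, the two runs receive the same answers, by induction on $r$. There are at most $kJ$ pairs. □

## 3. The lower bound for trees

In the first construction each node carries one variable, and its label is the order of magnitude of that variable. At each order of magnitude the node is coupled to a separately drawn random set of children. An evaluation reveals the coupling at only one of these magnitudes.

We begin with the function that is placed on an edge. For $z=(\xi,y)\in R^2$, let

$$h_0(z)=\tfrac12\min\{y,0\}^2,\qquad h_1(z)=\tfrac12\operatorname{dist}^2\big(z,\{(\xi',y'):y'\ge0,\ y'\ge\xi'\}\big).$$

Both are convex and positively homogeneous of degree two, with 1-Lipschitz gradients. They agree when $\xi\le0$, and $h_1=(\xi-y)^2/4$ when $|y|<\xi$.

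Take a smooth function $\chi_0:R\to[0,1]$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. For $\Lambda\ge4$, set

$$\chi(z)=\chi_0(\ln\|z\|/\ln\Lambda),\qquad h=h_0+\chi\,(h_1-h_0),$$

with $\chi(0)=1$.

**Lemma 3.1** We have $h=h_0$ unless $0<\xi<\Lambda$, and $h=h_1$ for $\|z\|\le2$. For any $\tau>0$, if $\Lambda$ is large enough, then $-\tau I\preceq\nabla^2h\preceq(1+\tau)I$ almost everywhere.

*Proof.* The first two statements follow from the definition. With $q=h_1-h_0$,

$$\nabla^2h=\chi\nabla^2h_1+(1-\chi)\nabla^2h_0+\nabla\chi\nabla q^T+\nabla q\nabla\chi^T+q\nabla^2\chi .$$

The sum of the first two terms lies between $0$ and $I$. Moreover $|q|\le\|z\|^2$ and $\|\nabla q\|\le2\|z\|$, while $\|z\|\|\nabla\chi\|$ and $\|z\|^2\|\nabla^2\chi\|$ are $O(1/\ln\Lambda)$. Hence the remaining terms are $O(1/\ln\Lambda)$. □

Fix $\rho\in(0,\rho_\kappa)$ and $\varepsilon\in(0,1-\rho)$, and put

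$$\lambda=\frac{1-\varepsilon-\rho}{2},\qquad \mu=\lambda\Big(\frac1\rho-1\Big). \tag{3}$$

As $\varepsilon\to0$, the ratio $(2+\mu)/\mu$ tends to $(1+\rho)^2/(1-\rho)^2<\kappa$. For all small $\varepsilon$ and $\tau$ we therefore have

$$\mu>2\tau,\qquad 2+\mu+2\tau\le\kappa(\mu-2\tau). \tag{4}$$

Choose $\Lambda$ by Lemma 3.1, an integer $\Gamma>(\Lambda+\varepsilon)/\varepsilon$, and positive integers $R$ and $D>k$.

Let $G$ be the complete tree of depth $D$ in which each internal node has $\Gamma^{4R}$ children. The labels are $1,\dots,R$. At depth $t$, the label $i$ stands for the magnitude

$$A_{t,i}=\rho^t\,\Gamma^{-tR-i}.$$

By the choice of $\Gamma$, the closed intervals

$$W_{t,i}=[\varepsilon A_{t,i},(\Lambda+\varepsilon)A_{t,i}],\qquad i=1,\dots,R,$$

are pairwise disjoint.

At an internal node $v$ of depth $t$, the entry $\omega_v(i)$ is a pair $(j,S)$. The label $j$ is uniform. Given $j$, the set $S$ is a uniformly chosen set of $\Gamma^{2(R+j-i)}$ children. Thus

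$$A_{t+1,j}=\rho b,\qquad\text{where } b=A_{t,i}/\sqrt{|S|}. \tag{5}$$

Writing $S_i$ and $b_i$ for the quantities belonging to the label $i$, define

$$F_v(x)=\sum_{c\text{ child of }v}\tfrac12\min\{x_c,0\}^2+\sum_{i=1}^R\sum_{c\in S_i}b_i^2\,(h-h_0)\Big(\frac{x_v}{A_{t,i}}-\varepsilon,\ \frac{x_c}{b_i}\Big). \tag{6}$$

At a leaf, let $F_v(x)=\lambda x_v^2/2$. Finally, let

$$f_0(x)=\frac\mu2\|x\|^2-\frac\lambda\rho A_{0,1}\,x_{\rm root}.$$

Call the root *active*, with label 1. If $v$ is active with label $i$ and $\omega_v(i)=(j,S)$, call the nodes of $S$ active, with label $j$.

**Lemma 3.2** Assumption 2.1 holds. The minimizer has $x_v^*=A_{t,i}$ if $v$ is active with depth $t$ and label $i$, and $x_v^*=0$ otherwise.

*Proof.* Each term of (6) involves at most the two ends of an edge. The terms with index $i$ vanish unless $x_v\in W_{t,i}$. These finitely many intervals are separated by positive gaps, which proves Assumption 2.1(ii).

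Near any point there is consequently an index $i$ such that $F_v$ is the sum of

$$b_i^2\,h\big(x_v/A_{t,i}-\varepsilon,\ x_c/b_i\big)\quad(c\in S_i),\qquad \tfrac12\min\{x_c,0\}^2\quad(c\notin S_i).$$

In the variables $(x_v/\sqrt{|S_i|},x_c)$, a term of the first kind has Hessian $\nabla^2h$. Summing over $c$, we see that the Hessian of $F_v$, on its own variables, lies between $-\tau I$ and $(1+\tau)I$. The same holds at leaves. Each variable occurs in at most two of the $F_v$, so (4) gives Assumption 2.1(i) with $m=\mu-2\tau$.

It remains to check that the gradient vanishes at the stated point. For inactive $v$ we have $\nabla F_v=0$ there. For an active internal node, $h$ is evaluated at $(1-\varepsilon,\rho)$, where its gradient is $(\lambda,-\lambda)$. By (5),

$$\frac{\partial F_v}{\partial x_v}=\lambda x_v^*,\qquad \frac{\partial F_v}{\partial x_c}=-\frac\lambda\rho x_c^*\quad\text{for every child } c .$$

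The first identity also holds at leaves. At the root, the linear term of $f_0$ takes the place of a parent. Hence $\partial f_\omega/\partial x_v=(\mu+\lambda-\lambda/\rho)x_v^*$ for every $v$, and this is zero by (3). □

**Theorem 3.1** Let $\kappa>1$, $k\ge1$ and $\eta\in(0,1)$. There is a tree $G$ such that, for every method with $k$ evaluations, some $f\in\mathcal F(G,\kappa)$ with $x^*\ne0$ gives

$$E\|\hat x-x^*\|^2\ge(1-\eta)\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k+2}\|x^*\|^2 .$$

*Proof.* Descend from the root, choosing a uniformly random active child at each step. Let $v_t$ and $a_t$ be the node and label at depth $t$.

A uniform element of a uniform subset is uniform among all the children, whatever the size of the subset. Thus, for $t\ge i+1$, the label $a_t$ is uniform conditionally on $\mathcal H_i$ and $v_t$. Lemma 2.2 applies with $s=1$ and $J=D$.

Let $t\ge k+1$. Then $a_t$ is uniform conditionally on $\tilde x$ and $v_t$. The inequality $|\tilde x_{v_t}/x^*_{v_t}-1|<1-\varepsilon$ implies $\tilde x_{v_t}\in W_{t,a_t}$, so it has probability at most $1/R$. It follows that

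$$E\big(\hat x_{v_t}/x^*_{v_t}-1\big)^2\ge\theta:=(1-\varepsilon)^2\Big(1-\frac{kD+1}R\Big). \tag{7}$$

By (5), given the tables, the descent reaches an active node $v$ of depth $t$ with probability $(x_v^*)^2/(\rho^{2t}A_{0,1}^2)$. Therefore

$$\|x^*\|^2=A_{0,1}^2\sum_{t=0}^D\rho^{2t},\qquad E\|\hat x-x^*\|^2\ge\theta A_{0,1}^2\sum_{t=k+1}^D\rho^{2t},$$

where the inequality follows from (7).

Take $\rho$ close to $\rho_\kappa$, then $\varepsilon$ small and $D$ large, and finally $R$ large. The ratio of the two right-hand sides is then arbitrarily close to $\rho_\kappa^{2k+2}$. Lemma 2.1 completes the proof. □

## 4. The lower bound for patterns with bounded rows

The preceding construction needs large degrees to change the magnitude by a large factor in one step. We now store the label in the digits of a vector of fixed length instead.

The difficulty is that convexity lets a table write new digits only at a finer scale than the digits it reads. Repeating this would make them exponentially small. We use branching to magnify them again. Two labels that differ in a chosen bit will share only one of the two children they activate, and this leaves room to increase the weight of that bit. A random pad prevents the choice of children from revealing the bit.

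Fix $d\ge1$, let $\gamma=d/(2d+1100)$, and suppose that $1\le k\le\kappa^{2\gamma}$. Put

$$N=\lceil\kappa^\gamma\rceil,\qquad s=\Big\lceil\frac{5\log_2N}d\Big\rceil,\qquad \ell=24ds+1,$$

$$\delta=\frac1{4Ns\ell},\qquad \varphi=4^{-52s-11},\qquad \beta=\sqrt{\frac2{\kappa-1}} .$$

For fixed $d$ we have $1/(\delta\varphi)=O(N^{1+520/d}\ln^2N)$, and $\gamma(1+520/d)<1/2$. Hence there is $\kappa_0(d)$ such that, for $\kappa\ge\kappa_0(d)$,

$$s\ge2,\qquad 4^s\ge\sqrt d,\qquad N\ge24s,\qquad 90d^2\beta\le\delta\varphi . \tag{8}$$

**The pattern.** We use a tree of depth $D=(k+1+4N)s\ell$. A node of depth $t<D$ is a *table node*, with one child, if $\ell$ divides $t$. Otherwise it is a *routing node*, with four children named by the pairs in $\{0,1\}^2$.

Each node carries a block $x_v\in R^{d+2}$. Let $x_{[v]}$ consist of $x_v$ and the blocks of the children of $v$. The graph $G$ is the union of the cliques on the variables of the $x_{[v]}$.

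Eliminating the deepest blocks first causes no fill-in, so $G$ is chordal. Its cliques have size at most $5(d+2)$, and each row has at most $9(d+2)$ nonzeros.

**Labels and moves.** A label is an array of bits with $d$ rows. Each position has a weight. The shape and the weights depend only on the depth, and every array of the right shape is a label. Let $u(a)\in R^d$ be the vector of weighted row sums of $a$.

In each row the weights will be at most $1/4$, and each will be at least four times the next. Thus $u(a)\in[0,1/3]^d$. If the heaviest position of row $i$ at which $a$ and $a'$ differ has weight $W$, then

$$\tfrac23W\le|u_i(a)-u_i(a')|\le\tfrac43W . \tag{9}$$

A *move* from $a$ selects some children and passes one label $a_+$ to all of them.

At a table node or a leaf, the label is a $d\times s$ array, called the *register*, whose column $j$ has weight $4^{-j}$. At a leaf, the only move selects no children. At a table node, a move selects the only child and forms $a_+$ as follows.

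1. Delete the first column. Renumber the others $j=1,\dots,s-1$ and give them weights $4^{-j-2}$.
2. Append a new register column $s$, of weight $4^{-2s-2}$.
3. Append to each row $24s$ further bits, called *pads*, of weights $4^{-2s-4-l}$, $l=1,\dots,24s$.

There is one move for each choice of the appended bits.

The next $24ds$ levels restore the weights of the register. Each level multiplies the weight of one position by $2^{1/4}$. We treat the columns in the order $1,\dots,s$, and treat each position of column $j$ until its weight is $4^{-j}$. This takes $16(s-1)+8(s+2)=24s$ levels per row and preserves the ratio of at least four between successive weights.

At such a level, let $b$ be the bit being treated and $\alpha$ the last remaining pad in its row. The only move from $a$ selects the children

$$(0,\alpha)\quad\text{and}\quad(1,\alpha+b\bmod2), \tag{10}$$

and $a_+$ is $a$ with this pad deleted. Rule (10) is the simplest case of the affine hashing of Carter and Wegman (1979). All pads are gone when the next table node or leaf is reached.

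Every weight is at least $4^{-26s-4}$, so (9) gives

$$\|u(a)-u(a')\|^2\ge10\varphi\quad\text{for distinct labels of the same depth.} \tag{11}$$

**The vectors attached to a move.** For $u=u(a)$, define

$$X(a)=(1,\ u,\ \|u\|^2),\qquad Y(a)=(\varphi-\|u\|^2,\ 2u,\ -1).$$

Both have norm at most $2d$, and

$$Y(a)^TX(a')=\varphi-\|u(a)-u(a')\|^2 . \tag{12}$$

For $t<D$, let $M_t\in\{1,2\}$ be the number of children selected by a move at depth $t$, and put $\theta_t^2=(1-\delta)/M_t$. To a move $\pi$ from $a$ we attach two vectors in the space of $x_{[v]}$:

- $z_\pi$ has the block $X(a)$ at $v$ and $\theta_tX(a_+)$ at each selected child;
- $\nu_\pi$ has the block $Y(a)$ at $v$ and $-\theta_tY(a_+)$ at each selected child.

Their other blocks are zero, and their norms are at most $3d$.

**Lemma 4.1** Let $\pi,\pi'$ be moves from labels $a,a'$ at the same node, and put $\zeta=4^{-s}/12$.

(i) $\nu_\pi^Tz_\pi\ge\delta\varphi$.

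(ii) If $a\ne a'$, then $\nu_\pi^Tz_{\pi'}\le0$.

(iii) At a table node, $\nu_\pi^Tz_{\pi'}\le2\zeta^2$ if $a=a'$, and $\nu_\pi^Tz_{\pi'}\le-38\zeta^2$ otherwise.

*Proof.* Write $\Delta=u(a)-u(a')$ and $\Delta_+=u(a_+)-u(a'_+)$. If the moves have $q$ selected children in common, then by (12),

$$\nu_\pi^Tz_{\pi'}=\varphi-\|\Delta\|^2-q\,\theta_t^2\big(\varphi-\|\Delta_+\|^2\big), \tag{13}$$

where the last term is absent at a leaf. For $\pi=\pi'$ this equals $\delta\varphi$, or $\varphi$ at a leaf. This proves (i). Part (ii) at a leaf follows from (11).

At a routing node, let $(b,\alpha)$ and $(b',\alpha')$ be the bits used in (10), and let $a\ne a'$. There are three cases.

- If $b=b'$ and $\alpha=\alpha'$, then $q=2$ and $\Delta_+=\Delta$. So (13) equals $\delta(\varphi-\|\Delta\|^2)\le0$.
- If $b=b'$ and $\alpha\ne\alpha'$, then $q=0$. So (13) equals $\varphi-\|\Delta\|^2\le0$.
- If $b\ne b'$, then $q=1$. Let $W$ be the weight of this bit. The pad has weight at most $W/64$, and $\|\Delta\|\ge2W/3$ by (9). Hence
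$$\|\Delta_+\|\le\|\Delta\|+\big(2^{1/4}-1+\tfrac1{64}\big)W\le1.31\|\Delta\| .$$
Since $\theta_t^2\le1/2$, (13) is at most $\varphi-0.1\|\Delta\|^2$. This is nonpositive by (11).

At a table node, $q=1$. The appended bits contribute to $\Delta_+$ a vector of norm at most $\frac43\sqrt d\,4^{-2s-2}\le\zeta$. If $a=a'$, then (13) is thus at most $\varphi+\zeta^2\le2\zeta^2$.

If $a\ne a'$, then $\|\Delta\|\ge\frac234^{-s}=8\zeta$. Each retained bit has its weight divided by four. By (9), applied row by row, these bits contribute to $\Delta_+$ a vector of norm at most $\|\Delta\|/2$. Therefore $\|\Delta_+\|\le\frac58\|\Delta\|$, and (13) is at most

$$\varphi-\tfrac{39}{64}\|\Delta\|^2\le-38\zeta^2 .$$

This proves (iii) and the remaining case of (ii). □

**The function.** As in Drori and Taylor (2022), we build a convex function from prescribed gradients. For a move $\pi$ from $a$, set

$$g_\pi=\beta\nu_\pi-\beta^2(X(a),0,\dots,0),\qquad p_\pi=z_\pi-g_\pi .$$

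Since $\|g_\pi\|\le5d\beta$, (8) gives

$$\big|g_\pi^Tp_{\pi'}-\beta\nu_\pi^Tz_{\pi'}\big|=\big|\beta^2X(a)^TX(a')+g_\pi^Tg_{\pi'}\big|\le29d^2\beta^2\le\tfrac13\beta\delta\varphi . \tag{14}$$

By Lemma 4.1(i) and (ii), it follows that

$$g_\pi^Tp_\pi>0,\qquad g_\pi^Tp_\pi>g_\pi^Tp_{\pi'}\quad\text{if } a\ne a' . \tag{15}$$

Let the entry $\omega_v(a)$ be a uniformly random move from $a$. Only at table nodes is there a choice. Let $P_v$ be the convex hull of $0$ and the points $p_\pi$ for all possible moves at $v$. This polytope does not depend on the tables. Define

$$H_\pi=\{z:g_\pi^T(z-p_\pi)\le0\},\qquad K_v=P_v\cap\bigcap_aH_{\omega_v(a)} .$$

With $r_0=1$ and $r_{t+1}=\theta_tr_t$, and with $a_0$ the zero register, put

$$F_v(x)=\tfrac12\operatorname{dist}^2(x_{[v]},r_tK_v),\qquad f_0(x)=\tfrac12\beta^2\|x\|^2-\beta Y(a_0)^Tx_{\rm root}, \tag{16}$$

where $t$ is the depth of $v$.

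Call the root active, with label $a_0$. If $v$ is active with label $a$, call the children selected by $\omega_v(a)$ active, with the label passed by that move.

**Lemma 4.2** Assumption 2.1(i) holds. The minimizer has $x_v^*=r_tX(a)$ if $v$ is active with depth $t$ and label $a$, and $x_v^*=0$ otherwise.

*Proof.* By (15), the polytope $K_v$ contains $0$. Thus $F_v$ is convex with a 1-Lipschitz gradient. Each block occurs in at most two of the $F_v$, so the Hessian of $f_\omega$ lies between $\beta^2I$ and $(\beta^2+2)I=\kappa\beta^2I$.

If $\pi$ is a move in the table of $v$, then (15) shows that $p_\pi\in K_v$. Since $K_v\subset H_\pi$, the projection of $z_\pi=p_\pi+g_\pi$ onto $K_v$ is $p_\pi$. Hence the gradient of $F_v$ at $x_{[v]}=r_tz_\pi$ is $r_tg_\pi$. At $x_{[v]}=0$ it is zero.

At the stated point, $x^*_{[v]}=r_tz_{\omega_v(a)}$ for active $v$, and $x^*_{[v]}=0$ for inactive $v$. The gradient in an active block is the sum of three terms:

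- $r_t(\beta Y(a)-\beta^2X(a))$, from $F_v$;
- $-r_t\beta Y(a)$, from the parent, or from the linear term at the root;
- $r_t\beta^2X(a)$, from the quadratic term.

They cancel. In an inactive block all contributions are zero. □

**Lemma 4.3** Assumption 2.1(ii) holds.

*Proof.* Only table nodes need attention, and we may ignore the scaling by $r_t$. For each label $a$, define the compact set

$$C_a=\{z\in P_v:\ g_\pi^Tz\ge g_\pi^Tp_\pi\text{ for some move }\pi\text{ from }a\},$$

which does not depend on the table.

We first show that these sets are disjoint. Write $z\in P_v$ as $\sum\lambda_{\pi'}p_{\pi'}$ with $\lambda_{\pi'}\ge0$. Let $\lambda(a)$ be the total coefficient of the moves from $a$. If $z\in C_a$, with corresponding move $\pi$, then (14), (15) and Lemma 4.1(iii) give

$$0<g_\pi^Tz\le\beta\zeta^2\Big(3\lambda(a)-37\sum_{a'\ne a}\lambda(a')\Big).$$

Thus $\lambda(a)$ exceeds the sum of all the other $\lambda(a')$, which is possible for at most one $a$.

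Now let $z$ be arbitrary and let $\bar z$ be its projection onto $P_v$. Choose $a$ such that $\bar z\notin C_{a'}$ for all $a'\ne a$, and write $H=H_{\omega_v(a)}$. We claim that

$$\operatorname{dist}(z,K_v)=\operatorname{dist}(z,P_v\cap H). \tag{17}$$

If $\bar z\in H$, the projection of $z$ onto $P_v\cap H$ is $\bar z$. Otherwise that projection lies on the boundary of $H$, and hence in $C_a$. In either case it lies in no $C_{a'}$ with $a'\ne a$. It therefore satisfies all the other constraints defining $K_v$, which proves (17).

The sets $C_a$ are at positive distances from one another, and $z\mapsto\bar z$ is nonexpansive. So one label $a$ serves for all points of any ball of a sufficiently small fixed radius. On that ball, (17) expresses $F_v$ through $\omega_v(a)$ alone. □

We can now prove the second lower bound.

**Theorem 4.1** Let $d\ge1$ and $\gamma=d/(2d+1100)$. Suppose that $\kappa\ge\kappa_0(d)$ and $1\le k\le\kappa^{2\gamma}$. There is a chordal graph $G$, with cliques of size at most $5(d+2)$ and at most $9(d+2)$ nonzeros per row, such that for every method with $k$ evaluations, some $f\in\mathcal F(G,\kappa)$ with $x^*\ne0$ gives

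$$E\|\hat x-x^*\|^2\ge10^{-7}d^{-2}\exp(-k/\kappa^\gamma)\,\|x^*\|^2 .$$

*Proof.* Descend through active nodes, choosing between the two children in (10) by a fair coin. The table nodes on this route, with their labels and entries, form a walk of length

$$J=(k+1+4N)s\le6sN^2 .$$

If the coin at a routing node is $c$, the child taken is $(c,\alpha+cb\bmod2)$. Each pad is a fresh uniform bit and is used once. Hence, conditionally on $\mathcal H_i$ and the whole route, the register columns appended at the table nodes $v_i,v_{i+1},\dots$ are independent and uniform. From depth $(i+s)\ell$ on, the register consists of such columns only.

Lemma 2.2 therefore applies with $R=2^{ds}\ge N^5$. By (8),

$$P(\hat x\ne\tilde x)\le6sN^4/N^5\le1/4 .$$

Put $t_0=(k+1)s\ell$. Let $v$ and $a$ be the node and label reached at a depth $t\ge t_0$. The first bit in the first row of $a$ is uniform conditionally on $\tilde x$ and $v$, and its weight is at least $4^{-3}$. By (9), the vectors $X(a)$ for the two values of this bit form two sets at distance at least $1/96$.

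With probability at least $1/2$, we thus have $\|\tilde x_v/r_t-X(a)\|\ge1/192$. The same holds for $\hat x$ with probability at least $1/4$. Consequently

$$E\|\hat x_v-x_v^*\|^2\ge c_0r_t^2,\qquad c_0=\frac1{4\cdot192^2}.$$

Given the tables, $v$ is uniform among the active nodes of depth $t$. Their number is $(1-\delta)^t/r_t^2$. Since $D=t_0+1/\delta$, summation over the depths gives

$$E\|\hat x-x^*\|^2\ge c_0\sum_{t=t_0}^D(1-\delta)^t\ge\frac{c_0}{2\delta}(1-\delta)^{t_0},\qquad \max_\omega\|x^*_\omega\|^2\le\frac{4d^2}\delta .$$

Finally,

$$(1-\delta)^{t_0}\ge e^{-2\delta t_0}=e^{-(k+1)/(2N)}\ge e^{-k/\kappa^\gamma},$$

and $c_0/8>10^{-7}$. The result follows from Lemmas 2.1, 4.2 and 4.3. □

The two theorems also limit the rate in function values, for which the accelerated gradient method attains $O(L\|x^*\|^2/k^2)$ on convex functions with $L$-Lipschitz gradient.

**Corollary 4.1** For convex functions with $L$-Lipschitz gradient, in unrestricted dimension, the worst-case value of $E f(\hat x)-f(x^*)$ after $k$ evaluations is at least

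$$\frac{L\|x^*\|^2}{250(k+2)^2}$$

on known tree patterns. For fixed $d$ and all large $k$, it is at least

$$\frac{10^{-8}L\|x^*\|^2}{d^2\,k^{2+1100/d}}$$

on the patterns of Theorem 4.1.

*Proof.* After scaling $f$ we may take $L=\kappa$, and (2) gives $f(\hat x)-f(x^*)\ge\frac12\|\hat x-x^*\|^2$. For the first bound, use Theorem 3.1 with $\eta=1/2$ and $\kappa=(k+2)^2$, for which $\rho_\kappa^{2k+2}\ge e^{-4}$. For the second, use Theorem 4.1 with $\kappa=k^{1/\gamma}$. □

## 5. Conclusions and discussion

A chordal pattern with small cliques makes a Hessian cheap to estimate, complete and factor. We have shown that this property alone gives no dimension-free improvement on the order $\sqrt\kappa$ of evaluations per digit. If the rows are bounded as well, any improvement of the exponent is at most inversely proportional to the permitted row length. The bounds apply to MCQN and NMCQN with any update formula and line search, to any adaptive combination of the two, and to Newton's method.

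A reader may choose its label at each node separately. The proofs therefore remain valid when each $F_v$ is evaluated at its own argument in every round. The elements in (16) are convex, so Theorem 4.1 also covers partitioned methods that are given a decomposition into convex elements of bounded size.

There is no conflict with local superlinear convergence. The neighborhood in which it is guaranteed depends on the variation of the Hessian, which is very rapid in our examples.

Both constructions rely on branching, and they say nothing about band matrices. They also do not exclude guarantees containing a power of $\ln n$, since the dimension in Theorem 4.1 is $\exp(\Theta((k+\kappa^\gamma)\ln^2\kappa))$ for fixed $d$. We have not optimized the constant 1100, and we have not determined whether the optimal exponent is strictly below $1/2$ for chordal patterns of each fixed row length.
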